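\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}

\title{Federated Learning with Convex Constraints\\ at Near-Optimal Communication Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

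\begin{document}
\maketitle

\begin{abstract}
In federated learning (FL) with constraints, both the objective and the constraints depend on private data. For convex problems with locally Lipschitz gradients, He, Peng, and Sun showed that an $\epsilon$-KKT point can be found in $\tO(\epsilon^{-2})$ communication rounds, each carrying one vector per client. Accelerated centralized methods run on aggregated gradients need $\tO(\epsilon^{-1})$ such rounds. We give a deterministic algorithm that needs only
\[
\tO\big(\min\{\epsilon^{-2/3},\ m+\epsilon^{-1/2},\ d\}\big)
\]
rounds, where $m$ is the number of constraints and $d$ is the dimension. It uses no problem constants, and each client evaluates one gradient per round. The first term extends a recent rate for matrix games to nonlinear convex programs. The second replaces the known product $m\epsilon^{-1/2}$ by a sum. We also prove that the bound is optimal up to logarithmic factors for deterministic protocols with coordinate-free clients, even if the clients may perform unlimited local first-order computation.
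\end{abstract}

\noindent\textbf{Keywords:} Federated learning, convex constraints, exponential penalty, cutting planes, communication complexity

\medskip
\noindent\textbf{Mathematics Subject Classification:} 68W15, 90C25, 90C60

\section{Introduction}
In federated learning (FL), a server and a group of clients train a common model while the training data stay with their owners \cite{fedavg}. Messages between the parties are usually much more expensive than computation. FL algorithms are therefore compared mainly by the number and size of the messages they need to reach a given accuracy.

\subsection{Federated learning with global and local constraints}
Many requirements on a model are constraints that depend on the data. In Neyman--Pearson classification, each client may cap its loss on a priority class. In fairness-aware learning, it may cap the loss on each of a large family of subgroups. He, Peng, and Sun \cite{HPS} model such tasks as
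\begin{equation}\label{P}
\min_{w\in\R^d}\ \sum_{i=1}^n f_i(w)+h(w)\qquad\text{s.t.}\qquad c_0(w)\le0,\qquad c_i(w)\le0,\quad 1\le i\le n.
\end{equation}
We work in their setting.

\begin{assumption}\label{a1}
(a) Each $f_i:\R^d\to\R$ and each component of each $c_i:\R^d\to\R^{m_i}$ is convex and continuously differentiable. The function $h$ is proper, closed, and convex.
(b) Only client $i$ can evaluate $f_i$ and $c_i$. The server holds $h$ and $c_0$.
\end{assumption}

As in the algorithm of \cite{HPS}, a \emph{communication round} moves one vector of $\R^d$ and a few scalars in each direction between the server and each client. Let $m=\sum_{i=0}^nm_i\ge1$. The main theorem of \cite{HPS} reaches tolerances $\epsilon_1$ for stationarity and $\epsilon_2$ for feasibility in $\tO(\epsilon^{-2})$ rounds, where $\epsilon:=\min\{\epsilon_1,\epsilon_2\}$. This paper asks how many rounds are really needed.

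\subsection{Our contributions}
\begin{itemize}
\item We give an FL algorithm for \eqref{P} that needs $\tO(\min\{\epsilon^{-2/3},m+\epsilon^{-1/2},d\})$ rounds (Theorem~\ref{t:main}). Like the method of \cite{HPS}, it allows unbounded domains and locally Lipschitz gradients, needs no problem constants, and has a verifiable stopping rule. To our knowledge the first two terms are new, also as bounds on the number of Lagrangian gradients in centralized optimization. The third is the classical cutting-plane rate. See Table~\ref{tab}.
\item We solve the subproblems by a new accelerated cutting-plane method (Section~\ref{s:inner}). Its iteration count is controlled by the log-determinant of a matrix of observed gradient differences. The three terms above are three estimates of this determinant.
\item We prove a matching lower bound for a class of protocols with unlimited local computation (Theorem~\ref{t:lower}). Within this class, local training cannot improve the exponent $2/3$.
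\end{itemize}

\begin{table}[h]
\centering
\caption{Rounds needed for \eqref{P}. Centralized methods are run on aggregated gradients. Assumptions, accuracy measures, and constants vary between the rows; see Remark~\ref{r:compare}.}\label{tab}
\smallskip
\begin{tabular}{ll}
\hline
Method & Rounds\\\hline
Proximal augmented Lagrangian with ADMM \cite{HPS} & $\tO(\epsilon^{-2})$\\
Accelerated augmented Lagrangian or primal-dual \cite{LM,XAG} & $\tO(\epsilon^{-1})$\\
Methods for few constraints \cite{Xu,ZL} & $\tO(m\epsilon^{-1/2})$\\
Cutting planes \cite{TKE} & $\tO(d)$\\
This paper, upper bound & $\tO(\min\{\epsilon^{-2/3},m+\epsilon^{-1/2},d\})$\\
This paper, lower bound & $\Omega(\min\{\epsilon^{-2/3},m+\epsilon^{-1/2},d\})$\\\hline
\end{tabular}
\end{table}

\subsection{Related work}
\paragraph{FL and distributed algorithms for constrained optimization}
The method of \cite{HPS} solves proximal augmented Lagrangian subproblems by an inexact ADMM. Xu, Aybat, and G\"urb\"uzbalaban \cite{XAG} obtain error $\cO(1/K)$ after $K$ iterations for private nonlinear constraints over a network. Upadhyay et al.\ \cite{UMLH} treat stochastic constraints, compression, and partial participation, which we do not consider.

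\paragraph{Centralized algorithms for constrained optimization}
Lu and Mei \cite{LM} find an $\epsilon$-KKT point with $\tO(\epsilon^{-1})$ gradients under local Lipschitz conditions. Xu \cite{Xu} applies cutting planes to the dual and uses $\tO(m\epsilon^{-1/2})$ gradients. Zhang and Lan \cite{ZL} use $\cO(\epsilon^{-1/2})$ full Jacobians, and their sliding variant multiplies by these Jacobians $\cO(\epsilon^{-1})$ times. The $\Omega(\epsilon^{-1})$ bound of Ouyang and Xu \cite{OX} measures constraints and multipliers in the Euclidean norm. It does not apply here, since we follow \cite{HPS} in measuring the largest violation of a single constraint.

\paragraph{Matrix games and maxima of functions}
The closest result is that of Karmarkar, O'Carroll, and Sidford \cite{KOS}, who solve bilinear $\ell_2$-$\ell_1$ games with $\tO(\epsilon^{-2/3})$ matrix-vector products; see also \cite{KOS2}. This rate is nearly optimal \cite{KS,WF}. Their algorithm learns a low-rank model of a fixed matrix. It covers linear feasibility over a ball, but not nonlinear constraints. Two of our ideas come from their work: measuring the weighted constraint matrix in the Frobenius norm, and tying each iterate to several earlier ones to limit the movement of the weights. For maxima of $m$ smooth nonlinear functions, Carmon et al.\ \cite{CJJS} use $\tO(m\epsilon^{-2/3}+\sqrt m\,\epsilon^{-1})$ queries to individual functions.

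\paragraph{Other techniques that we use}
The exponential penalty is classical \cite{TB}. Our search centers are a regularized form of the inscribed ellipsoids of Tarasov, Khachiyan, and Erlikh \cite{TKE}. Bubeck and Lee \cite{BL} combined cutting-plane centers with line searches. Using the last gradient to predict the next is a known route to acceleration \cite{WA}, and counting steps by a determinant is familiar from the second-order perceptron \cite{CCG}. Our lower bound joins the split chain of Arjevani and Shamir \cite{AS} with a resisting oracle in the style of Nemirovsky \cite{Nem}. Our proofs rely only on textbook convex analysis and linear algebra.

\section{Notation and preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. For $Q\succ0$, let $\|u\|_Q=(u^TQu)^{1/2}$ and $\cE(\zeta,Q)=\{u:\|u-\zeta\|_{Q^{-1}}\le1\}$. The maximum of $\ip{a}{\cdot}$ over this ellipsoid is $\ip{a}{\zeta}+\|a\|_Q$. For a differentiable convex function $\varphi$, let $D_\varphi(u,x)=\varphi(u)-\varphi(x)-\ip{\nabla\varphi(x)}{u-x}$.

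Stack $c_0,\dots,c_n$ into $c:\R^d\to\R^m$, with scalar components $g_1,\dots,g_m$ and $\nabla c=[\nabla g_1\cdots\nabla g_m]$. A multiplier $\mu\in\R^m$ has corresponding blocks $\mu_0,\dots,\mu_n$. Put
\[
f=\sum_{i=1}^nf_i,\qquad F=f+h,\qquad \chi(w)=\max\{0,g_1(w),\dots,g_m(w)\},\qquad q=1+\ln m .
\]

\begin{assumption}\label{a2}
Problem \eqref{P} and its Lagrangian dual have optimal solutions $w^*$ and $\mu^*$ and a common optimal value $F^*$.
\end{assumption}

\begin{definition}[\cite{HPS}]\label{d:kkt}
A pair $(w,\mu)\in\dom h\times\R^m_+$ is \emph{$(\epsilon_1,\epsilon_2)$-optimal} if
\[
\dist_\infty\big(0,\nabla f(w)+\partial h(w)+\nabla c(w)\mu\big)\le\epsilon_1,\qquad \dist_\infty\big(c(w),\mathcal N_{\R^m_+}(\mu)\big)\le\epsilon_2 .
\]
Here $\dist_\infty$ is the $\ell_\infty$ distance and $\mathcal N$ is the normal cone.
\end{definition}
We call the pair \emph{strongly $(\epsilon_1,\epsilon_2)$-optimal} if, in addition, the first inequality holds for the Euclidean distance.

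\section{An exponential penalty based FL algorithm for solving \eqref{P}}\label{s:outer}
The last assumption is also that of \cite{HPS}, except that we use values of $h$.

\begin{assumption}\label{a3}
(a) The server can evaluate $h$ and the proximal operators of its positive multiples.
(b) All $\nabla f_i$ and $\nabla c_i$ are locally Lipschitz continuous on $\R^d$.
\end{assumption}

Assumptions~\ref{a1}--\ref{a3} are in force from now on. For a starting point $w^0\in\dom h$, define
\[
r=\max\{1,\ \|w^0-w^*\|,\ \|\mu^*\|_1,\ F(w^0)-F^*,\ \chi(w^0)\},\qquad \cQ=\{w:\|w-w^0\|\le24r\}.
\]
Since $\cQ$ is compact, there are $L,G\ge1$ such that, on $\cQ$, the gradients $\nabla f,\nabla g_1,\dots,\nabla g_m$ are $L$-Lipschitz and $\max_j\|\nabla g_j\|\le G$. In our results, $\cO(\cdot)$ hides factors that depend only on $r,L,G$, and $\tO(\cdot)$ also hides a power of $\ln(2m/\epsilon)$.

\subsection{Algorithm description}
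For $\beta>0$, give constraint $j$ the weight $y_{\beta,j}(w)=\e^{q\beta g_j(w)}/m$, and let $Y_\beta=\sum_jy_{\beta,j}$. Algorithm~\ref{alg1} approximately minimizes, for increasing $\beta$, the $(1/\beta)$-strongly convex function
\begin{equation}\label{ell}
\ell_\beta(w)=\underbrace{f(w)+\frac{Y_\beta(w)}{q\beta}}_{P_\beta(w)}+\underbrace{h(w)+\frac{\|w-w^0\|^2}{2\beta}}_{H_\beta(w)} .
\end{equation}
Both $P_\beta$ and $\nabla P_\beta=\nabla f+\sum_jy_{\beta,j}\nabla g_j$ are sums with one term for each party. The server therefore obtains $P_\beta(w)$ and $\nabla P_\beta(w)$ in one round.

\begin{algorithm}[h]
\caption{An exponential penalty based FL algorithm for \eqref{P}}\label{alg1}
\textbf{Input}: $\epsilon_1,\epsilon_2\in(0,1)$ and $w^0\in\dom h$.
\begin{algorithmic}[1]
\State Collect $\chi(w^0)$ and set $\beta_0=1/(q+q\chi(w^0))$.
\For{$k=0,1,2,\dots$}
\State Run Algorithm~\ref{alg2} on $(\beta_k,w^k)$. It returns $w^{k+1}$ and $s^{k+1}\in\partial h(w^{k+1})$ with
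\begin{equation}\label{sub}
\|\nabla P_{\beta_k}(w^{k+1})+s^{k+1}+(w^{k+1}-w^0)/\beta_k\|\le1/\beta_k .
\end{equation}
\State \textbf{Multipliers:} The owner of $g_j$ sets entry $j$ of $\mu^{k+1}$ to $y_{\beta_k,j}(w^{k+1})$ if $g_j(w^{k+1})\ge-\epsilon_2$, and to $0$ otherwise.
\State \textbf{Communication:} Client $i$ sends $\nabla f_i(w^{k+1})+\nabla c_i(w^{k+1})\mu_i^{k+1}$ and its largest violation.
\State \textbf{Termination:} Stop with $(w^{k+1},\mu^{k+1})$ if
\begin{equation}\label{stop}
\|\nabla f(w^{k+1})+s^{k+1}+\nabla c(w^{k+1})\mu^{k+1}\|\le\epsilon_1\quad\text{and}\quad\chi(w^{k+1})\le\epsilon_2 .
\end{equation}
\State \textbf{Server update:} $\beta_{k+1}=\beta_k+\beta_k/(1+q\beta_k\chi(w^{k+1}))$.
\EndFor
\end{algorithmic}
\end{algorithm}

The next theorem is proved in Appendix~\ref{A}.

\begin{theorem}[\textbf{output of Algorithm~\ref{alg1}}]\label{t:out}
The output $(w,\mu)$ is strongly $(\epsilon_1,\epsilon_2)$-optimal, and $F(w)-F^*\le4r\epsilon_1+7qr^2\epsilon_2$.
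\end{theorem}

\subsection{Complexity analysis}
The update of $\beta_k$ multiplies each weight by at most $\e$. As a result, every subproblem starts in the convex set
\[
\cW_\beta=\{w:\ \beta(\ell_\beta(w)-F^*)\le24r^2\}.
\]

\begin{lemma}[\textbf{warm starts in Algorithm~\ref{alg1}}]\label{l:warm}
Let $\bar\beta=\max\{8r,\ln(2G/\epsilon)\}/\epsilon$. In every iteration $k$ that is executed, $w^k\in\cW_{\beta_k}$ and $1/(2qr)\le\beta_k\le2\bar\beta$.
\end{lemma}

This lemma and part (a) of our main theorem are proved in Appendix~\ref{A}. Part (b) is proved in Appendix~\ref{C}.

\begin{theorem}[\textbf{complexity of Algorithm~\ref{alg1}}]\label{t:main}
Under Assumptions~\ref{a1}--\ref{a3}, with $\epsilon=\min\{\epsilon_1,\epsilon_2\}$:
\begin{enumerate}
\item[\rm(a)] Algorithm~\ref{alg1} stops after $\cO(\ln^2(2m/\epsilon))$ outer iterations;
\item[\rm(b)] its total number of communication rounds is
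\[
\cO\Big(\min\{\epsilon^{-2/3},\ m+\epsilon^{-1/2},\ d\}\,\ln^7(2m/\epsilon)\Big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{r:compare}
(a) Our constants involve $\|\mu^*\|_1$, the initial objective gap, and bounds on single constraint gradients. Those of \cite{HPS} involve the Euclidean norm of $\mu^*$ and spectral norms of Jacobians. If some $\bar w\in\dom h$ satisfies all constraints with slack $\gamma>0$, then $\|\mu^*\|_1\le(F(\bar w)-F^*)/\gamma$, however large $m$ is.

(b) The bound holds for every distribution of the constraints among the clients, and it is tight for two clients. Special distributions can be easier. Sending the Jacobians of \cite{ZL} row by row takes $\cO(\epsilon^{-1/2}\max_im_i)$ rounds. This can be smaller than our bound, but only if $n\gtrsim\epsilon^{-1/2}$ and $\max_im_i\lesssim\epsilon^{-1/6}$, up to logarithmic factors.
\end{remark}

\subsection{Communication overheads}
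Outside Algorithm~\ref{alg2}, there is one initial round and one round per outer iteration. In each round a client evaluates and sends at most one gradient of its local Lagrangian. Theorem~\ref{t:main}(b) thus also bounds the number of gradient evaluations per client. Jacobians and multipliers are never transmitted.

\section{An accelerated cutting-plane method for FL}\label{s:inner}
Fix $\beta\ge1/(2qr)$ and omit it from subscripts. Let $x^*$ be the minimizer of $\ell=P+H$, and let $\ell^*=\ell(x^*)$.

\subsection{Algorithm description}
Algorithm~\ref{alg2} runs epochs of $N$ steps, each meant to halve a bound on $\ell-\ell^*$. It doubles $N$ until a subgradient test is passed. Since $s\in\partial H(x^+)$ in that test, its output satisfies \eqref{sub}.

\begin{algorithm}[h]
\caption{An FL solver for minimizing \eqref{ell}}\label{alg2}
\textbf{Input}: $\beta$ and $\tilde w\in\dom h$.
\begin{algorithmic}[1]
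\For{$N=2,4,8,\dots$}
\State Set $\Gamma=Nq^2(1+\beta)$, $J=\lceil11\log_2\Gamma\rceil$, and $x=\tilde w$.
\State For $\Delta=\Gamma,\Gamma/2,\dots,2^{-J}\Gamma$, replace $x$ by the output of Algorithm~\ref{alg3} on $(x,\Delta,N,J)$.
\State Set $x^+=\prox_{H/\Gamma}(x-\nabla P(x)/\Gamma)$ and $s=\Gamma(x-x^+)-\nabla P(x)$.
\State \textbf{Termination:} If $\|\nabla P(x^+)+s\|\le1/\beta$, return $x^+$ and $s-(x^+-w^0)/\beta$.
\EndFor
\end{algorithmic}
\end{algorithm}

An epoch starts at a point $x_0$ and maintains a polyhedron $K_t$ that localizes $x^*$. With $\sigma^2=320\beta\Delta/N$, we assign to an ellipsoid $\cE(\zeta,Q)$ the potential
\[
\Psi(\zeta,Q)=\frac{\|\zeta-x_0\|^2+\tr Q}{\sigma^2}-d-\ln\det\frac{Q}{\sigma^2}\ \ge\ \frac{\|\zeta-x_0\|^2}{\sigma^2}.
\]
Let $\Psi^*(K)$ be the infimum of $\Psi$ over the ellipsoids contained in $K$, so that $\Psi^*(\R^d)=0$. Write $N=2^p$, and set $\omega_l=2^{-l-1}$ for $0\le l<p$ and $\omega_p=2^{-p}$. These weights sum to one.

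\begin{algorithm}[h]
\caption{One epoch of the accelerated cutting-plane method}\label{alg3}
\textbf{Input}: $x_0\in\dom h$, $\Delta>0$, $N=2^p$, and $J$.
\begin{algorithmic}[1]
\State Set $K_0=\R^d$, $M_0=\sigma^{-2}I$, and $x_t=x_0$ for $t<0$.
\For{$t=1,\dots,N$}
\State \textbf{Center (server):} Find $\cE(\zeta_t,Q_t)\subseteq K_{t-1}$ with $\Psi(\zeta_t,Q_t)\le\Psi^*(K_{t-1})+1/50$.
\State \textbf{Prediction (server):} Find $z_t$ and $s_t\in\partial H(z_t)$ with $\|\eta_t\|_{M_{t-1}^{-1}}\le1$, where
\[
\eta_t=(\nabla P(x_{t-1})+s_t)/\Delta+M_{t-1}(z_t-\zeta_t).
\]
\State \textbf{Line search (communication):} Put $a_t=\sum_{l=0}^p\omega_lx_{t-2^l}$ and
\[
\phi_t(\alpha)=P(a_t+\alpha(z_t-a_t))+(1-\alpha)H(a_t)+\alpha H(z_t).
\]
\State Find by bisection the largest $\alpha_t\in2^{-J}\mathbb Z\cap[0,1]$ with $\alpha_t\phi_t'(\alpha_t)\le0$.
\State \textbf{Server update:} Set $x_t=a_t+\alpha_t(z_t-a_t)$ and
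\[
\delta_t=\frac{\nabla P(x_t)-\nabla P(x_{t-1})}{\Delta},\qquad v_t=\frac{\nabla P(x_t)+s_t}{\Delta},\qquad M_t=M_{t-1}+\delta_t\delta_t^T .
\]
\State If $\|\delta_t\|_{M_{t-1}^{-1}}\le1$, \emph{cut}: $K_t=K_{t-1}\cap\{u:\ip{v_t}{u-\zeta_t}\le0\}$. Otherwise $K_t=K_{t-1}$.
\EndFor
\State Return a point among $x_0,\dots,x_N$ with the least value of $\ell$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
All steps are well defined. Each $K_t$ contains half of an ellipsoid, so it has interior points. Finding the center is a convex log-determinant program in $(\zeta,Q^{1/2})$, solved to constant accuracy. The prediction approximately minimizes $\ip{\nabla P(x_{t-1})}{z}+H(z)+\frac\Delta2\|z-\zeta_t\|_{M_{t-1}}^2$, and finitely many proximal gradient steps achieve the required residual. Neither task involves the clients. Bisection works because $\phi_t$ is convex.
\end{remark}

\subsection{Complexity analysis}
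Until an epoch reaches its target, every step either raises $\Psi^*(K_t)$ by a constant or doubles $\det M_t$. We will see that $K_t$ keeps containing $\cE(x^*,M_t^{-1})$, so $\det M_N$ limits the number of steps of both kinds. The anchors $a_t$ keep this determinant small: they ensure that even the sum of the \emph{largest} weights that the constraints receive during the epoch is polylogarithmic.

Let $\Lambda=51qr^2$, $\kappa=p+2$, $N_0=2^{11}r^3(L+G^2)$, and
\begin{gather*}
U=306\,\kappa\sqrt{L\Lambda\beta},\qquad V=204\,\kappa^{3/2}G\beta\sqrt{q\Lambda/N},\\
\Theta_N=\min\{U+V,\ \ U+2m\ln(1+V),\ \ 2d\ln(1+U+V)\}.
\end{gather*}
Below, $\Gamma$ and $J$ are as in Algorithm~\ref{alg2}. The following results are proved in Appendix~\ref{B}.

\begin{lemma}[\textbf{determinant bound}]\label{l:det}
If $x_0\in\cW$ and $\ell(x_0)-\ell^*\le8\Delta$, then $\ln\det(\sigma^2M_N)\le\Theta_N$.
\end{lemma}

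\begin{lemma}[\textbf{progress of Algorithm~\ref{alg3}}]\label{l:epoch}
Suppose in addition that $\Delta\le\Gamma$, $N\ge N_0$, and $N>23\Theta_N$. Then the output $x$ lies in $\cW$ and satisfies $\ell(x)-\ell^*\le4\Delta$.
\end{lemma}

\begin{theorem}[\textbf{complexity of Algorithm~\ref{alg2}}]\label{t:inner}
Let $\tilde w\in\cW$ and $b=1+\beta$. Then Algorithm~\ref{alg2} stops within $\cO\big(\min\{b^{2/3},m+b^{1/2},d\}\,(q+\ln b)^4\big)$ rounds.
\end{theorem}

\subsection{Communication overheads}\label{s:comm}
A line search evaluates $(P,\nabla P)$ at no more than $J+2$ points, including $x_t$. One value of $N$ in Algorithm~\ref{alg2} therefore costs at most $N(J+1)(J+2)+2$ rounds.

\section{A lower bound on communication}\label{s:lower}
A single real number can encode a client's whole data set, so a lower bound must restrict how messages are formed. We let the clients compute as much as they like, but without reading coordinates.

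\begin{definition}
A \emph{vector protocol} is a deterministic procedure of the following kind. In each round the server sends each client one vector of $\R^d$ and any number of scalars, and the client replies in the same format. The server is unrestricted and finally outputs a point $w$.

A client keeps a list of vectors, which includes those it has received. Finitely many times per round, it may append a linear combination of listed vectors, or the gradient at a listed vector of its objective or of any one of its scalar constraints. It may read the values of these functions at listed vectors, and inner products of listed vectors. Its decisions and outgoing scalars are arbitrary functions of the numbers it has read or received. Its outgoing vector is taken from the list.
\end{definition}

Algorithm~\ref{alg1} is a vector protocol. So are deterministic local gradient methods, and ADMM with gradient-based local solvers and Euclidean stopping tests. The next theorem is proved in Appendix~\ref{D}.

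\begin{theorem}[\textbf{lower bound}]\label{t:lower}
Let $n=2$, $h=0$, $w^0=0$, $T\ge1$, and $d\ge8T+3$. Consider a vector protocol with at most $T$ rounds, and instances with $r=G=1$ and $L=2$.
\begin{enumerate}
\item[\rm(a)] If $m\ge12T+4$, then on some instance its output has $\chi(w)\ge T^{-3/2}/24$.
\item[\rm(b)] For every $m\ge1$, on some instance $\|\nabla f(w)+\nabla c(w)\mu\|\ge T^{-2}/72$ for all $\mu$.
\end{enumerate}
\end{theorem}

By (a), finding an $(\epsilon,\epsilon)$-optimal pair takes $\Omega(\min\{\epsilon^{-2/3},m,d\})$ rounds. So the exponent $2/3$ is optimal for the criterion of \cite{HPS}. By (a) and (b) together, finding a strongly $(\epsilon,\epsilon)$-optimal pair takes $\Omega(\min\{\epsilon^{-2/3},m+\epsilon^{-1/2},d\})$ rounds, which matches Theorem~\ref{t:main}. Both statements apply once the minimum exceeds an absolute constant.

\section{Concluding remarks}
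We have determined, up to logarithmic factors, the worst-case number of rounds that vector protocols need for convex FL with global and local constraints. The saving is paid for at the server, which solves two convex programs per step. Our analysis assumes exact arithmetic, its constants and logarithms are not optimized, and we make no claim about practical speed. Natural next questions are whether a cheaper center gives the same rate, and whether the lower bound extends to randomized protocols with arbitrary messages of $\tO(d)$ bits.

\begin{thebibliography}{99}
\bibitem{Xu} Y. Xu. First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. \emph{SIAM J. Optim.}, 2022.
\end{thebibliography}

\appendix
\section{Proofs of Theorem~\ref{t:out}, Lemma~\ref{l:warm}, and Theorem~\ref{t:main}(a)}\label{A}
We first show that for all $\beta>0$ and $w\in\dom h$,
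\begin{equation}\label{coer}
Y_\beta(w)/q+\|w-w^0\|^2\le2\beta(\ell_\beta(w)-F^*)+3r^2 .
\end{equation}
Write $Y=Y_\beta(w)$. Strong duality gives $F(w)-F^*\ge-\ip{\mu^*}{c(w)}\ge-r\chi(w)$. Also $q\beta\chi(w)\le\max\{0,\ln(mY)\}\le\ln m+\sqrt Y$. Hence
\[
\beta(F(w)-F^*)\ge-r-\frac{r\sqrt Y}{q}\ge-\frac{Y}{2q}-\frac32r^2,
\]
and \eqref{coer} follows from \eqref{ell}.

Next, $\beta(\ell_\beta(w^*)-F^*)\le1+r^2/2$ because $Y_\beta(w^*)\le1$. By \eqref{sub} and strong convexity, $\ell_{\beta_k}(w^{k+1})\le\min\ell_{\beta_k}+1/(2\beta_k)$. With \eqref{coer} this yields
\begin{equation}\label{after}
\beta_k(\ell_{\beta_k}(w^{k+1})-F^*)\le2r^2,\qquad Y_{\beta_k}(w^{k+1})/q+\|w^{k+1}-w^0\|^2\le7r^2,
\end{equation}
and therefore
\begin{equation}\label{viol}
q\beta_k\chi(w^{k+1})\le\ln(7mqr^2)\le2(q+r-1)\le2qr .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:out}]
Stationarity is the first test in \eqref{stop}. If entry $j$ of $\mu$ is positive, then $|g_j(w)|\le\epsilon_2$. If it is zero, then $g_j(w)<0$. This gives the second condition of Definition~\ref{d:kkt}. Convexity of the Lagrangian gives
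\[
F^*\ge F(w^*)+\ip{\mu}{c(w^*)}\ge F(w)+\ip{\mu}{c(w)}-\epsilon_1\|w-w^*\| .
\]
By \eqref{after}, $\|w-w^*\|\le4r$ and $\ip{\mu}{c(w)}\ge-\epsilon_2\|\mu\|_1\ge-7qr^2\epsilon_2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:warm}]
We have $1/(2qr)\le\beta_0\le1$ and $Y_{\beta_0}(w^0)\le\e$. Thus $\beta_0(\ell_{\beta_0}(w^0)-F^*)\le r+\e$, and $w^0\in\cW_{\beta_0}$. The update satisfies $\beta_k<\beta_{k+1}\le2\beta_k$ and $q(\beta_{k+1}-\beta_k)g_j(w^{k+1})\le1$. Hence $Y_{\beta_{k+1}}(w^{k+1})\le\e Y_{\beta_k}(w^{k+1})$. By \eqref{after}, $\beta_{k+1}(F(w^{k+1})-F^*)\le4r^2$, and so
\[
\beta_{k+1}(\ell_{\beta_{k+1}}(w^{k+1})-F^*)\le4r^2+7\e r^2\le24r^2 .
\]
The weights that are replaced by zero in $\mu^{k+1}$ sum to at most $\e^{-\beta_k\epsilon}$. By \eqref{sub} and \eqref{after}, the norm in \eqref{stop} is thus at most $4r/\beta_k+G\e^{-\beta_k\epsilon}$. By \eqref{viol}, $\chi(w^{k+1})\le2r/\beta_k$. Both tests pass when $\beta_k\ge\bar\beta$, so $\beta_k$ never exceeds $2\bar\beta$.
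\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(a)]
Each call of Algorithm~\ref{alg2} returns, by Lemma~\ref{l:warm} and Theorem~\ref{t:inner}. By \eqref{viol}, $\beta_{k+1}\ge(1+1/(3qr))\beta_k$. The bounds on $\beta_k$ then allow only $\cO(q\ln(4qr\bar\beta))=\cO(\ln^2(2m/\epsilon))$ iterations.
\end{proof}

\section{Proofs of the results in Section~\ref{s:inner}}\label{B}
Throughout, $D=D_P$ and $E_t=\ell(x_t)-\ell^*$.

\subsection{Auxiliary results}
\begin{lemma}\label{l:local}
Let $u,x\in\cW$.
\begin{enumerate}
\item[\rm(a)] $\|x-w^0\|\le8r$, $Y(x)\le\Lambda$, and $q\beta(\ell(x)-\ell^*)\le\Lambda$.
\item[\rm(b)] $D(u,x)$ is at least
\[
\frac{\|\nabla f(u)-\nabla f(x)\|^2}{2L}+\sum_jy_j(x)\frac{\|\nabla g_j(u)-\nabla g_j(x)\|^2}{2L}+\frac1{q\beta}\sum_j\Big(\sqrt{y_j(u)}-\sqrt{y_j(x)}\Big)^2 .
\]
\item[\rm(c)] If $N\ge N_0$, then $\ell(x)-\ell^*\le\Gamma$, and $\nabla P$ is $\Gamma$-Lipschitz on $\cU=\{z:\dist(z,\cW)\le1/\Gamma\}$.
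\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \eqref{coer}, $Y(x)/q+\|x-w^0\|^2\le51r^2$ and $\beta(\ell^*-F^*)\ge-3r^2/2$. The claims follow.

(b) Direct expansion gives
\[
D(u,x)=D_f(u,x)+\sum_jy_j(x)D_{g_j}(u,x)+\frac1{q\beta}\sum_j\Big(y_j(u)-y_j(x)-y_j(x)\ln\frac{y_j(u)}{y_j(x)}\Big).
\]
In the last sum use $\ln s\le2(\sqrt s-1)$. For $\varphi\in\{f,g_1,\dots,g_m\}$, the point $u'=u-(\nabla\varphi(u)-\nabla\varphi(x))/L$ is within $16r$ of $u$, so it lies in $\cQ$. The descent lemma on $[u,u']$ gives $0\le D_\varphi(u',x)\le D_\varphi(u,x)-\|\nabla\varphi(u)-\nabla\varphi(x)\|^2/(2L)$.

(c) By (a) and $\beta\ge1/(2qr)$, we have $\ell(x)-\ell^*\le2r\Lambda\le\Gamma$. The set $\cU$ is convex and contained in $\cQ$. Since $\Gamma\ge q\beta G$, we have $Y\le\e\Lambda$ on $\cU$, and hence $\sum_j\|\nabla y_j\|\le\e\Lambda q\beta G$ there. So $\nabla P$ is Lipschitz on $\cU$ with constant $L+\e\Lambda(L+q\beta G^2)\le140r^2(L+G^2)q^2(1+\beta)\le\Gamma$.
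\end{proof}

Define the convex lower model
\[
\lambda_t(u)=P(x_t)+\ip{\nabla P(x_t)}{u-x_t}+H(u)=\ell(u)-D(u,x_t).
\]
Since $\phi_t'(\alpha_t)=\ip{\nabla P(x_t)}{z_t-a_t}+H(z_t)-H(a_t)$ and $H$ is convex,
\begin{equation}\label{ls}
\lambda_t(a_t)=\phi_t(\alpha_t)-\alpha_t\phi_t'(\alpha_t),\quad \lambda_t(z_t)=\phi_t(\alpha_t)+(1-\alpha_t)\phi_t'(\alpha_t),\quad \phi_t(\alpha_t)\ge\ell(x_t).
\end{equation}

\begin{lemma}\label{l:desc}
For $1\le t\le N$, both $\ell(x_t)$ and $\ell(a_t)$ are at most $\ell(x_0)$. Moreover,
\begin{equation}\label{energy}
\sum_{l=0}^p2^{-l}\sum_{t=1}^ND(x_{t-2^l},x_t)\le\kappa E_0 .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{ls} and the choice of $\alpha_t$, $\ell(x_t)\le\lambda_t(a_t)\le\sum_l\omega_l\lambda_t(x_{t-2^l})$. That is,
\[
\sum_l\omega_lD(x_{t-2^l},x_t)\le\sum_l\omega_l(E_{t-2^l}-E_t).
\]
The first claim follows by induction and convexity. Now sum over $t$. Since $E_t\ge0$, telescoping gives $\sum_{t=1}^N(E_{t-2^l}-E_t)\le2^lE_0$. Finally, $\sum_l2^l\omega_l=\kappa/2$ and $\omega_l\ge2^{-l-1}$.
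\end{proof}

The next lemma is a dyadic chaining bound of Rademacher--Menshov type.

\begin{lemma}\label{l:max}
Let $(b_t)_{t\le N}$ be real numbers with $b_t=b_0$ for $t\le0$, where $N=2^p$. Then
\[
\max_{t\le N}(b_t-b_0)^2\le(p+1)\sum_{l=0}^p2^{-l}\sum_{s=1}^N(b_s-b_{s-2^l})^2 .
\]
\end{lemma}
\begin{proof}
Fix $t$. Let $B_l=2^{-l}\sum_{0\le i<2^l}b_{t-i}$ and $\gamma_l=2^{-l}\sum_{0\le i<2^l}(b_{t-i}-b_{t-i-2^l})$. Then $B_0=b_t$, $B_l-B_{l+1}=\gamma_l/2$, and $B_p-b_0=\gamma_p$. So $(b_t-b_0)^2\le(p+1)\sum_{l=0}^p\gamma_l^2$. Jensen's inequality gives $\gamma_l^2\le2^{-l}\sum_{s=1}^N(b_s-b_{s-2^l})^2$.
\end{proof}

\begin{lemma}\label{l:ell}
Let a closed convex set $K$ contain $\cE(\zeta,Q)$ and $\cE(\zeta',Q')$, and suppose that $\zeta$ is not interior to $\cE(\zeta',Q')$. Then
\[
\Psi(\zeta,Q)+\Psi(\zeta',Q')\ge2\Psi^*(K)+2\ln(17/16).
\]
\end{lemma}
\begin{proof}
Write $Q=BB^T$ and $Q'=B\Sigma^2B^T$, with $\Sigma=\operatorname{diag}(\tau_1,\dots,\tau_d)\succ0$. Let $u=\zeta'-\zeta$, $\bar\zeta=(\zeta+\zeta')/2$, and
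\[
Q^{(1)}=\tfrac14B(I+\Sigma)^2B^T,\qquad Q^{(2)}=B\Sigma B^T+\tfrac18uu^T .
\]
We first check that both ellipsoids $\cE(\bar\zeta,Q^{(i)})$ lie in $K$. Fix $a\in\R^d$, and put $\pi=\|a\|_Q$, $\pi'=\|a\|_{Q'}$, and $\theta=\ip au$. Then
\[
\sup_{x\in K}\ip{a}{x-\bar\zeta}\ge\max\{\pi-\theta/2,\ \pi'+\theta/2\}=\tfrac12\big(\pi+\pi'+|\theta+\pi'-\pi|\big)=:S .
\]
The triangle inequality gives $\|a\|_{Q^{(1)}}\le(\pi+\pi')/2\le S$. The Cauchy--Schwarz inequality gives
\[
\|a\|_{Q^{(2)}}^2\le\pi\pi'+\tfrac18\theta^2\le\pi\pi'+\tfrac14(\pi-\pi')^2+\tfrac14(\theta+\pi'-\pi)^2\le S^2 .
\]
This proves the inclusions.

Both $Q^{(1)}$ and $B\Sigma B^T$ are $\preceq(Q+Q')/2$. Also $\|\bar\zeta-x_0\|^2$ equals the mean of $\|\zeta-x_0\|^2$ and $\|\zeta'-x_0\|^2$ minus $\|u\|^2/4$, which absorbs $\tr(uu^T/8)$. Thus, for $i=1,2$,
\[
\Psi^*(K)\le\Psi(\bar\zeta,Q^{(i)})\le\frac{\Psi(\zeta,Q)+\Psi(\zeta',Q')}2-\ln\frac{\det Q^{(i)}}{\sqrt{\det Q\det Q'}} .
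\]
If some $\tau_j\le1/2$, the determinant ratio for $i=1$ is $\prod_j(1+\tau_j)^2/(4\tau_j)\ge9/8$. Otherwise $B\Sigma B^T\preceq2Q'$. The ratio for $i=2$ is then $1+\frac18u^T(B\Sigma B^T)^{-1}u\ge1+\frac1{16}u^T(Q')^{-1}u\ge17/16$, by the hypothesis on $\zeta$.
\end{proof}

\subsection{Proof of Lemma~\ref{l:det}}
By Lemma~\ref{l:desc}, all $x_t$ lie in $\cW$. Put $y^t_j=y_j(x_t)$, $D_t=D(x_{t-1},x_t)$, and $D_t^0=D(x_0,x_t)$. The terms $l=0$ and $l=p$ of \eqref{energy}, together with Lemma~\ref{l:local}(a), give
\begin{equation}\label{sums}
\sum_{t=1}^ND_t\le\kappa E_0,\qquad \sum_{t=1}^ND_t^0\le N\kappa E_0,\qquad q\beta E_0\le\Lambda .
\end{equation}
Let $A=\nabla c(x_0)$, and define remainders $\rho_t$ by
\[
\nabla P(x_t)-\nabla P(x_{t-1})=A(y^t-y^{t-1})+\rho_t .
\]
Let $X$ and $Z$ be the $d\times N$ matrices with columns $A(y^t-y^{t-1})$ and $\rho_t$.

\paragraph{The part with a frozen Jacobian}
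Let $\bar y_j=\max_{0\le t\le N}y_j^t$. Apply Lemma~\ref{l:max} to $b_t=(y_j^t)^{1/2}$, sum over $j$, and use Lemma~\ref{l:local}(b) and \eqref{energy}. This gives
\[
\sum_j\bar y_j\le2Y(x_0)+2(p+1)\kappa q\beta E_0\le4\kappa^2\Lambda .
\]
Factor $X=X_1X_2$, where $X_1=A\operatorname{diag}(\bar y)^{1/2}$ and $(X_2)_{jt}=(y_j^t-y_j^{t-1})/\bar y_j^{1/2}$. Then $\|X_1\|_F^2\le4\kappa^2\Lambda G^2$. Since $|(X_2)_{jt}|\le2|(y_j^t)^{1/2}-(y_j^{t-1})^{1/2}|$, we also have $\|X_2\|_F^2\le4q\beta\kappa E_0$. Hence
\begin{equation}\label{X}
\|X\|_*\le\|X_1\|_F\|X_2\|_F\le4\kappa^{3/2}G\sqrt{\Lambda q\beta E_0},\qquad \operatorname{rank}X\le m .
\end{equation}

\paragraph{The remainder}
Let $u_j^t=\nabla g_j(x_t)-\nabla g_j(x_0)$. Then $\rho_t=\nabla f(x_t)-\nabla f(x_{t-1})+\sum_j(y_j^tu_j^t-y_j^{t-1}u_j^{t-1})$. To each summand apply the identity
\[
y'u'-yu=\sqrt{y}\,\sqrt{y'}\,(u'-u)+\big(\sqrt{y'}-\sqrt y\big)\big(\sqrt{y'}\,u'+\sqrt y\,u\big).
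\]
Lemma~\ref{l:local}(b) gives $\sum_jy_j^t\|u_j^t-u_j^{t-1}\|^2\le2LD_t$ and $\sum_jy_j^t\|u_j^t\|^2\le2LD_t^0$. With its other two terms and the Cauchy--Schwarz inequality over $j$, we get
\[
\|\rho_t\|\le\sqrt{2LD_t}+\sqrt{2L\Lambda D_t}+\sqrt{q\beta D_t}\Big(\sqrt{2LD_t^0}+\sqrt{2LD_{t-1}^0}\Big).
\]
Now sum over $t$, using the Cauchy--Schwarz inequality and \eqref{sums}:
\begin{equation}\label{Z}
\|Z\|_*\le\sum_t\|\rho_t\|\le2\sqrt{2L\Lambda NE_0}\,(\sqrt\kappa+\kappa)\le6\kappa\sqrt{L\Lambda NE_0}.
\end{equation}

\paragraph{The determinant}
Let $\psi(B)=\ln\det(I+BB^T)$, $\hat X=\sigma X/\Delta$, and $\hat Z=\sigma Z/\Delta$. Then $\ln\det(\sigma^2M_N)=\psi(\hat X+\hat Z)$. Since $E_0\le8\Delta$, we have $\sigma\sqrt{E_0}/\Delta\le51\sqrt{\beta/N}$. So \eqref{X} and \eqref{Z} give $\|\hat X\|_*\le V$ and $\|\hat Z\|_*\le U$.

The gradient $2(I+BB^T)^{-1}B$ of $\psi$ has singular values of the form $2s/(1+s^2)\le1$. Hence $\psi$ is $1$-Lipschitz in the nuclear norm, and
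\[
\psi(\hat X+\hat Z)\le U+\psi(\hat X)\le U+V .
\]
Also $\psi(B)\le2\operatorname{rank}(B)\ln(1+\|B\|_*)$. Applying this to $\hat X$ and to $\hat X+\hat Z$ gives the other two terms of $\Theta_N$. \qed

\subsection{Proof of Lemma~\ref{l:epoch}}
The output lies in $\cW$ by Lemma~\ref{l:desc}. Suppose, for a contradiction, that $E_t>4\Delta$ for $0\le t\le N$. Let $R^2=16\beta\Delta$, so that $\sigma^2=20R^2/N\le R^2$. By Lemma~\ref{l:desc} and strong convexity, all $x_t$ and $a_t$ are within distance $R$ of $x^*$. Since $M_t^{-1}\preceq\sigma^2I$,
\begin{equation}\label{comp}
\Psi(x^*,M_t^{-1})\le N/20+\ln\det(\sigma^2M_t).
\end{equation}
We prove by induction that
\begin{equation}\label{inv}
\cE(x^*,M_t^{-1})\subseteq K_t,\qquad 0\le t\le N .
\end{equation}
This is clear for $t=0$. Assume it for $t-1$, and write $M=M_{t-1}$.

\paragraph{The line search is accurate}
We use $\Gamma\ge N\ge2^{11}$ and $\Gamma\ge\max\{\beta,\Delta\}$, which give $1/\Delta\le16\Gamma/R^2$ and $R\le4\Gamma$. By Lemma~\ref{l:local}(c), $\|\delta_s\|\le32\Gamma^2/R$ for all $s$. Therefore
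\[
R^{-2}I\preceq M\preceq\Gamma^6R^{-2}I .
\]
As $\sigma^2M-I$ has rank at most $N$, it follows that $\ln\det(\sigma^2M)\le6N\ln\Gamma$. The choice of $\zeta_t$, the induction hypothesis, and \eqref{comp} now give
\[
\|\zeta_t-x_0\|^2\le\sigma^2\Psi(\zeta_t,Q_t)\le(2+120\ln\Gamma)R^2\le\Gamma R^2 .
\]
In particular $\|\zeta_t-x^*\|\le\Gamma R/2$. Monotonicity of $\partial H$ gives $\ip{s_t+\nabla P(x^*)}{z_t-x^*}\ge0$. Substituting for $s_t$ from the definition of $\eta_t$ yields
\[
\|z_t-x^*\|_M\le\|\eta_t\|_{M^{-1}}+\frac{\|\nabla P(x_{t-1})-\nabla P(x^*)\|_{M^{-1}}}{\Delta}+\|\zeta_t-x^*\|_M\le1+16\Gamma^2+\frac{\Gamma^4}2 .
\]
Hence $\|z_t-a_t\|\le\Gamma^4R$.

If $\alpha_t<1$, then $\phi_t'(\alpha_t+2^{-J})>0$. The corresponding point is within $\Gamma^{-7}R\le1/\Gamma$ of $x_t$, so it lies in $\cU$. Thus
\[
\phi_t'(\alpha_t)\ge-\Gamma2^{-J}\|z_t-a_t\|^2\ge-R^2/\Gamma^2\ge-\Delta .
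\]
Whether or not $\alpha_t=1$, \eqref{ls} then gives $\lambda_t(z_t)\ge\ell(x_t)-\Delta>\ell^*+3\Delta\ge\lambda_t(x^*)+3\Delta$. Since $\Delta v_t\in\partial\lambda_t(z_t)$, we conclude that
\begin{equation}\label{deep}
\ip{v_t}{z_t-x^*}\ge3 .
\end{equation}

\paragraph{Cuts keep the ellipsoid}
By the definitions, $M(\zeta_t-z_t)=v_t-\delta_t-\eta_t$. Suppose that step $t$ cuts, and let $\nu=\|v_t\|_{M^{-1}}$. Then $\|\delta_t+\eta_t\|_{M^{-1}}\le2$, and \eqref{deep} gives
\[
\ip{v_t}{\zeta_t-x^*}\ge3+\nu^2-2\nu\ge\nu .
\]
So the new half-space contains $\cE(x^*,M^{-1})$. Since $M_t\succeq M$, \eqref{inv} holds for $t$, whether or not the step cuts.

\paragraph{Counting the steps}
At a cut, $v_t\ne0$ by \eqref{deep}, so $\zeta_t$ is not interior to any ellipsoid in $K_t$. Lemma~\ref{l:ell} with $K=K_{t-1}$ gives
\[
\Psi^*(K_t)\ge\Psi^*(K_{t-1})+2\ln(17/16)-1/50\ge\Psi^*(K_{t-1})+1/10 .
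\]
By \eqref{comp}, \eqref{inv}, and Lemma~\ref{l:det}, there are at most $N/2+10\Theta_N$ cuts. At every other step, $\det M_t/\det M_{t-1}=1+\delta_t^TM_{t-1}^{-1}\delta_t>2$, so there are at most $\Theta_N/\ln2$ such steps. Thus $N\le N/2+11.5\,\Theta_N$, which contradicts $N>23\Theta_N$. \qed

\subsection{Proof of Theorem~\ref{t:inner}}
We first show that the test is passed for any $N\ge N_0$ with $N>23\Theta_N$. Lemma~\ref{l:local}(c) gives $\ell(\tilde w)-\ell^*\le\Gamma$, so Lemma~\ref{l:epoch} applies to each epoch in turn. After the last one, $x\in\cW$ and $\ell(x)-\ell^*\le4\Gamma^{-10}$. Strong convexity gives $\|x-x^*\|\le\Gamma^{-4}$. The proximal gradient step fixes $x^*$, and the proximal operator is nonexpansive, so $\|x^+-x^*\|\le2\|x-x^*\|$. Thus $\|x^+-x\|\le3\Gamma^{-4}$ and $x^+\in\cU$. It follows that
\[
\|\nabla P(x^+)+s\|\le2\Gamma\|x^+-x\|\le6\Gamma^{-3}\le1/\beta .
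\]

It remains to exhibit such an $N$. Let $\iota=q+\ln b$ and $\Phi=\min\{b^{2/3},m+b^{1/2},d\}\in[1,b]$. Let $N$ be the power of two in $[C\iota^2\Phi,2C\iota^2\Phi)$, where $C\ge N_0$. With implied constants independent of $C$, we have
\[
\kappa=\cO(\iota\ln C),\qquad U=\cO(\iota^{3/2}b^{1/2}\ln C),\qquad V=\cO(\iota^{3/2}b\,\Phi^{-1/2}),
\]
and $\ln(1+U+V)=\cO(\iota\ln C)$. Use the first, second, or third term of $\Theta_N$, according to which term attains the minimum in $\Phi$. In each case $\Theta_N=\cO(\iota^{3/2}\Phi\ln C)$. Hence $N>23\Theta_N$ for some $C$ that depends only on $r,L,G$. Up to this $N$ we have $J=\cO(\iota)$. Summing the costs in Section~\ref{s:comm} over the doublings gives $\cO(\iota^4\Phi)$ rounds. \qed

\section{Proof of Theorem~\ref{t:main}(b)}\label{C}
Let $\tau=\ln(2m/\epsilon)$. By Lemma~\ref{l:warm}, Theorem~\ref{t:inner} applies to every call of Algorithm~\ref{alg2}, with $b=\cO(\tau/\epsilon)$ and $q+\ln b=\cO(\tau)$. Each outer iteration therefore takes $\cO(\tau^5\min\{\epsilon^{-2/3},m+\epsilon^{-1/2},d\})$ rounds. By part (a), there are $\cO(\tau^2)$ outer iterations. \qed

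\section{Proof of Theorem~\ref{t:lower}}\label{D}
Notation in this appendix is local. Let $N=4T+2$ and $k=3T+1$. Client $i\in\{1,2\}$ holds $A_i\in\R^{k\times d}$ with $A_iA_i^T=I$, and $b_i\in\R^k$.

For (a), take $f_i=0$ and the $2k$ constraints $\pm(A_iw-b_i)\le0$. For (b), take $f_i(w)=\frac12\|A_iw-b_i\|^2$ and omit these constraints. In both cases, add constraints $-1\le0$ until there are $m$ in total.

\paragraph{Reduction to matrix-vector products}
By induction, every vector on the list of client $i$ has the form $u+A_i^Tz$, where $u$ is a known combination of received vectors and $z$ is known. Indeed, $A_i(u+A_i^Tz)=A_iu+z$, so gradients at such a vector have the same form. All function values and inner products can be computed from $b_i$, the received vectors, and their images under $A_i$.

One round of client $i$ can thus be simulated with one query $u\mapsto A_iu$ and one query $z\mapsto A_i^Tz$. We add the query $A_1w$ for the output $w$. After padding, the protocol becomes a deterministic procedure that knows $b_1,b_2$ and makes $N-1$ queries: $2T+1$ of the first kind, and $T$ of the second kind for each client.

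\paragraph{The resisting oracle}
We build $A_i$ as a sum $\sum pa^T$ over pairs $(p,a)\in\R^k\times\R^d$ assigned to client $i$. The vectors $p$ of each client are kept orthonormal. There will be orthonormal vectors $e_1,\dots,e_N\in\R^d$ and \emph{chain pairs} $(p_j,a_j)$ with
\[
a_1=e_1,\qquad a_j=(e_j-e_{j-1})/\sqrt2\quad(2\le j\le N).
\]
Odd $j$ go to client 1 and even $j$ to client 2. All other pairs are \emph{extra}. Call a unit vector of $\R^d$ \emph{fresh} if it is orthogonal to every vector of $\R^d$ queried or chosen so far.

Choose unit vectors $e_1$ and $p_1$, and set $b_1=N^{-1/2}p_1$ and $b_2=0$. On receiving query $t$, proceed as follows.
\begin{enumerate}
\item If the query is $A_i^Tz$ and $z$ is outside the span of the vectors $p$ of client $i$, give that client an extra pair. Its $p$ is the normalized component of $z$ orthogonal to that span, and its $a$ is fresh.
\item Choose a fresh $e_{t+1}$, and a unit vector $p_{t+1}$ orthogonal to the vectors $p$ of the client that owns chain pair $t+1$.
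\item Answer the query using the pairs chosen so far.
\end{enumerate}
At the end, each client has $2T+1$ chain pairs and at most $T$ extra pairs. Add extra pairs with fresh $a$ until each client has $k$ pairs. At most $N+2T+(2T+1)=8T+3$ vectors of $\R^d$ are queried or chosen as fresh, counting $e_1$, so all choices are possible.

Each client's vectors $p$ form an orthonormal basis, and its vectors $a$ are orthonormal. Hence $A_iA_i^T=I$. Any pair added after an answer contributes zero to that query, because its $a$ is orthogonal to the queried $u$, or its $p$ is orthogonal to the queried $z$. So all answers agree with the final matrices.

\paragraph{The error of the output}
The unit vector $w^*=N^{-1/2}\sum_je_j$ satisfies $A_iw^*=b_i$. In both cases it is optimal with $\mu^*=0$, and we may take $r=G=1$ and $L=2$.

Let $\xi$ be the projection of $w-w^*$ onto the span of the $e_j$, and let $\rho^2=\sum_{j=1}^N\ip{a_j}{\xi}^2$. Telescoping and the Cauchy--Schwarz inequality give $|\ip{e_j}{\xi}|\le\sqrt{2N}\rho$ for all $j$. Since $e_N$ was chosen after the last query, $\ip{e_N}{\xi}=-N^{-1/2}$. Hence
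\[
\rho\ge\frac1{\sqrt2N},\qquad \|\xi\|\le\sqrt2N\rho .
\]
In case (a), $\sum_i\|A_iw-b_i\|^2\ge\rho^2$. Since $N\le6T$ and $k\le4T$,
\[
\chi(w)\ge\frac{\rho}{\sqrt{2k}}\ge\frac1{2N\sqrt k}\ge\frac1{24T^{3/2}} .
\]
In case (b), $\nabla c=0$ and $\ip{\nabla f(w)}{\xi}=\rho^2$. Therefore
\[
\|\nabla f(w)\|\ge\frac{\rho}{\sqrt2N}\ge\frac1{2N^2}\ge\frac1{72T^2}.
\]
This proves both parts. \qed

\end{document}
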